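\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tG}{\widetilde{G}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Gaussian approximation for H$\beta$E at all temperatures]{Local semicircle law and optimal Gaussian approximation for the Hermite $\beta$ ensemble at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\lambda_1,\dots,\lambda_n$ be the Hermite $\beta$ ensemble, with arbitrary $n\ge1$ and $\beta>0$. We prove that for every real function $f$ of finite total variation $V(f)$, the sum $\sum_i f(\lambda_i/\sqrt n)$ is within Wasserstein distance $C\,V(f)$ of a normal variable. The constant $C$ is absolute, and the mean and variance of the normal variable are given in terms of an Askey--Wimp--Kerov distribution. We also estimate the Laplace transform near the origin with absolute constants. For the number of points in an interval of any length and position, this gives a necessary and sufficient condition for the central limit theorem, the optimal Wasserstein rate in that theorem, and a Bernstein inequality. In particular, the local semicircle law holds in the bulk once $n\beta$ and the expected number of points tend to infinity, and the number of positive points is asymptotically normal if and only if $\beta=o(\log n)$. The proofs combine a complex change of variables with a local law that is uniform in $\beta$.
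\end{abstract}

\maketitle

\section{Introduction}

Fix $n\ge1$ and $\beta>0$. The Hermite $\beta$ ensemble (H$\beta$E) is the random vector $(\lambda_1,\dots,\lambda_n)\in\R^n$ with density
\begin{equation}\label{density}
\frac1{Z_{n,\beta}}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n e^{-\beta\lambda_i^2/4}.
\end{equation}
This is the Gibbs law of a logarithmic gas in a harmonic well at inverse temperature $\beta$. For $\beta=1,2,4$ it describes the eigenvalues of the classical Gaussian matrices, and Dumitriu and Edelman \cite{DE} gave a tridiagonal model for every $\beta$. When $\beta$ is fixed, the empirical measure of the $\lambda_i/\sqrt n$ converges to the semicircle law, whose density is $\rho_{sc}(x)=\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$.

Let $N_n(a,b)$ count the $\lambda_i$ in $(a,b)$. Using the phase function of Valk\'o and Vir\'ag \cite{VV}, Bao and Su \cite{BS} proved two results for fixed $\beta$. The first is the local semicircle law
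\begin{equation}\label{lsc}
\frac1{t_n}N_n\Bigl(x\sqrt n,\ x\sqrt n+\frac{t_n}{\sqrt n}\Bigr)\stackrel{P}{\longrightarrow}\rho_{sc}(x),\qquad -2<x<2,
\end{equation}
for $\sqrt{\log n}\ll t_n\ll\sqrt n$. The second is that the index $N_n(0,\infty)$ is asymptotically normal, with mean $n/2$ and variance $\log n/(\pi^2\beta)$. They asked for the size of the errors in \eqref{lsc} and conjectured a central limit theorem for other half-lines.

Much more is now known for fixed $\beta$. Najnudel and Vir\'ag \cite{NV} proved a logarithmic variance bound for all intervals, which gives \eqref{lsc} whenever $1\ll t_n\ll n$. Bourgade, Mody and Pain \cite{BMP} obtained an optimal local law and settled the conjecture, for general one-cut potentials. Finer bulk asymptotics are due to Lambert and Paquette \cite{LP}, and a local law for the $\mathrm{Sine}_\beta$ process with explicit dependence on $\beta$ to Bourgade, Sodin and Zeitouni \cite{BSZ}. Rates of normal approximation are known for sufficiently smooth test functions \cite{LLW,AHMP} and for arcs in the circular ensemble \cite{FTW,CMNN}. Nikeghbali \cite{N} showed that the count in a half-line has the law of a sum of independent Bernoulli variables. The classical Berry--Esseen theorem therefore applies to that count, in terms of its own mean and variance.

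When $\beta$ varies with $n$, the semicircle law is in general no longer the right centering. If $n\beta$ has a finite positive limit, it is replaced by an Askey--Wimp--Kerov distribution \cite{ABG,DS}, and smooth linear statistics are asymptotically normal \cite{NT,HL,DM}. The closest work to ours is that of Dworaczek Guera, Lambert and Peilen \cite{DLP}. For analytic one-cut potentials they prove local laws at intermediate temperatures. For $n^{-1+\delta}\ll\beta\ll(\log n)^{-1-\delta}$ and $C^3_c$ or $C^5_c$ test functions in the bulk, they prove mesoscopic central limit theorems, with a transition from Poisson to random matrix behavior at scale $1/(n\beta)$.

We prove one finite-$n$ estimate for \eqref{density} that covers all temperatures, scales and locations, and allows discontinuous test functions. Put
\[
c=n\min(1,\beta/2),
\]
and let $\mu=\mu_c$ be the Askey--Wimp--Kerov distribution whose density $\rho=\rho_c$ is given by
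\begin{equation}\label{rho}
\frac1{\rho(x)}=\sqrt{2\pi c}\int_0^1\frac{(1-v)^{c-1}}{(1+v)^c}\,e^{cvx^2/2}\,\frac{dv}{\sqrt v}.
\end{equation}
It is symmetric, and tends to the semicircle law as $c\to\infty$. Write $[g](s,t)=(g(s)-g(t))/(s-t)$. For a real function $f$ of finite total variation $V(f)$, set
\begin{equation}\label{sigma}
\sigma^2(f)=\frac2\beta\,\cK(f),\qquad
\cK(f)=\inf_{g\in\R+H^1(\R)}\Bigl\{c\int(f-g)^2\,d\mu+\cD(g)\Bigr\},
\end{equation}
where $\cD(g)=\frac1{4\pi^2}\iint_{\R^2}[g]^2\,ds\,dt$. This quadratic form interpolates between the $L^2$ and $H^{1/2}$ norms, as do the limiting variances in \cite{HL,DLP}. Let $Z$ be a standard normal variable, and let $d_W(X,Y)$ be the supremum of $|\E\psi(X)-\E\psi(Y)|$ over $1$-Lipschitz functions $\psi$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $n\ge1$ and $\beta>0$, let $f$ be real with $V(f)\le1$, and put
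\[
X=\sum_{i=1}^nf\Bigl(\frac{\lambda_i}{\sqrt n}\Bigr)-n\int f\,d\mu,\qquad \sigma=\sigma(f).
\]
Then
\begin{equation}\label{W1}
d_W(X,\sigma Z)\le C,\qquad \bigl|\sqrt{\Var X}-\sigma\bigr|\le C,
\end{equation}
and, for real $\zeta$ with $|\zeta|\le1/C$,
\begin{equation}\label{laplace}
\Bigl|\log\E e^{\zeta X}-\frac{\zeta^2\sigma^2}2\Bigr|\le C|\zeta|\,(1+\zeta^2\sigma^2).
\end{equation}
\end{theorem}

By scaling, a general $f$ satisfies the central limit theorem with rate $CV(f)/\sigma(f)$. This includes unions of intervals and linear combinations of counts, so joint limit theorems follow as well. The rate cannot be improved for counts: every integer-valued variable is at Wasserstein distance at least $1/5$ from every normal law of variance at least $1$, as the test function $\operatorname{dist}(\cdot,\mathbb Z)$ shows.

For an interval $I$, bounded or not, let $N(I)$ be the number of $\lambda_i/\sqrt n$ in $I$, and write $\sigma(I)=\sigma(\one_I)$. The next theorem evaluates this quantity.

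\begin{theorem}\label{variance}
\textup{(i)} For all $n$, $\beta$ and $I$, the quantity $\sigma^2(I)$ lies between two positive absolute multiples of
\[
\frac1\beta\log\bigl(1+c\,\mu(I)(1-\mu(I))\bigr).
\]
\textup{(ii)} Let $0<\delta<2$ and $c\ge1$. If the measure $df$ is supported in $[-2+\delta,2-\delta]$, then
\[
\sigma^2(f)=\frac1{\pi^2\beta}\Bigl(\iint\log\frac1{|s-t|+1/c}\,df(s)\,df(t)+O_\delta\bigl(V(f)^2\bigr)\Bigr).
\]
\textup{(iii)} As $c\to\infty$, uniformly over intervals $I\subset[-2+\delta,2-\delta]$ of positive length,
\[
\sigma^2(I)\sim\frac2\beta\,\Upsilon\bigl(c\mu(I)\bigr),\qquad
\Upsilon(l)=\frac2{\pi^2}\int_0^\infty\frac{\sin^2(\pi lv)}{v(1+v)}\,dv.
\]
\end{theorem}

We have $\Upsilon(l)\sim l$ as $l\to0$ and $\Upsilon(l)\sim\pi^{-2}\log l$ as $l\to\infty$. Up to normalization, $\Upsilon$ is the critical variance of \cite{DLP} evaluated on an indicator.

The two theorems of \cite{BS} now take the following forms. The first also answers the question about the errors in \eqref{lsc}.

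\begin{corollary}\label{cor1}
There is an absolute constant $C$ such that, for all $n$, $\beta$, $I$ and $k>0$,
\[
\PP\bigl(|N(I)-n\mu(I)|\ge k\bigr)\le6\exp\Bigl(-\frac{k^2}{2\sigma^2(I)+Ck}\Bigr).
\]
For arbitrary sequences $\beta_n$ and $I_n$, we have $N(I_n)/(n\mu(I_n))\to1$ in probability whenever $n\mu(I_n)\to\infty$. In particular, \eqref{lsc} holds whenever $1\ll t_n\ll n$ and $n\beta_n\to\infty$.
\end{corollary}

\begin{corollary}\label{cor2}
Let $\beta_n$ and $I_n$ be arbitrary, and put $\sigma_n=\sigma(I_n)$.

\textup{(i)} Some affine normalization of $N(I_n)$ converges in law to $Z$ if and only if $\sigma_n\to\infty$. In that case $Y_n=(N(I_n)-n\mu(I_n))/\sigma_n$ satisfies
\[
d_W(Y_n,Z)\asymp\frac1{\sigma_n},\qquad
\log\PP(\pm Y_n\ge r_n)\sim-\frac{r_n^2}2\quad\text{for }1\ll r_n\ll\sigma_n.
\]

\textup{(ii)} The index is asymptotically normal if and only if $\beta_n=o(\log n)$.

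\textup{(iii)} If $\beta_n=o(\log n)$, $n\beta_n\to\infty$ and $-2<x<2$, then
\[
\frac{N_n(x\sqrt n,\infty)-n\mu((x,\infty))}{\sqrt{\log c/(\pi^2\beta_n)}}\stackrel d\longrightarrow Z.
\]
For $x\ne0$, one may replace $\mu$ here by the semicircle law if and only if $\beta_n\log n\to\infty$.
\end{corollary}

The proofs do not use the tridiagonal model. They start from Johansson's change of variables \cite{J98}, in the transport form of \cite{BLS}; complex deformations of this kind go back to \cite{J97}. Centering at the thermal equilibrium measure, here $\mu$, was suggested in \cite{DLP}. Our local law follows the moment method of \cite{BMP}, and a differential inequality in the spectral parameter was already used in \cite{DLP}. The new step is to solve a nonlinear transport equation in the space of functions of bounded variation, with a remainder bounded independently of $n$ and $\beta$. Section 2 constructs the transport. Section 3 bounds the remainder and proves the results above.

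\section{Johansson's change of variables}

Constants denoted by $C$ are absolute. Put $x_i=\lambda_i/\sqrt n$ and
\[
h=\frac1c,\qquad D=nh=\max\Bigl(1,\frac2\beta\Bigr),\qquad \theta=\frac2{\beta D}\le1,\qquad \epsilon=D+1-\frac2\beta\in[1,2].
\]
Let $\nu=\sum_i\delta_{x_i}-n\mu$ and $\nu_2=\nu\otimes\nu$. We write $\mu(f)$ for $\int f\,d\mu$, and similarly for other measures. Functions of bounded variation are taken right-continuous, derivatives are right derivatives, and $[g](t,t)=g'(t)$. For $z=x+iy$ with $y>0$, let
\[
r_z(t)=\frac1{t-z},\qquad e_z=yr_z,\qquad m(z)=\mu(r_z).
\]
Then $|e_z|\le1$ and $[r_z](s,t)=-r_z(s)r_z(t)$.

We use the following known facts \cite{AW,ABG,DS}. The function
\[
\frac{\Gamma(c)\,e^{-cx^2/2}}{\sqrt{2\pi c}}\,\Bigl|\int_0^\infty t^{c-1}e^{-t^2/2+i\sqrt c\,xt}\,dt\Bigr|^{-2}
\]
is a probability density, and its Stieltjes transform satisfies
\begin{equation}\label{riccati}
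m^2+zm+1+hm'=0.
\end{equation}
That this density equals \eqref{rho} is a formula of Durand \cite{Du}. To check it, write the squared modulus as an integral over $s,t>0$ and pass to the variables $a=s-t$, $p=st$. Insert
\[
(a^2+4p)^{-1/2}=\int_0^\infty(\pi\gamma)^{-1/2}e^{-\gamma(a^2+4p)}\,d\gamma,
\]
integrate out $a$ and $p$, and put $\gamma=v/(2-2v)$.

By \eqref{rho}, $1/\rho$ is a mixture of log-convex functions. Hence $\rho$ is log-concave. It is also an even Schwartz function, with $\rho'/\rho=O(1+|x|)$ for each $c$. Laplace's method at $v=0$ gives, locally uniformly in $(-2,2)$ as $h\to0$,
\begin{equation}\label{rhoexp}
\rho(x)=\rho_{sc}(x)-\frac h{2\pi\sqrt{4-x^2}}+O(h^2).
\end{equation}

Define
\[
b(z)=z+2m(z),\qquad B=\im b,\qquad \kappa(z)=\frac{yB(z)}h.
\]
Let $\cH$ be the Hilbert transform, with kernel $1/(\pi(s-t))$. On the real line $b=\alpha+2\pi i\rho$, where $\alpha=x-2\pi\cH\rho$. The imaginary part of \eqref{riccati} says that
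\begin{equation}\label{alpha}
\rho'/\rho=-c\alpha,\qquad\text{so that}\qquad\alpha'\ge0.
\end{equation}

\begin{lemma}\label{mono}
For fixed $x$, the functions $B$ and $|b|$ are nondecreasing in $y$, and $B/y$ is nonincreasing. In particular $1\le y\,\partial_y\log\kappa\le2$. Moreover $|b'|\le B/y$ and $|m'|\le B/(2y)$. For $z'=x'+iy'$ with $y'>0$,
\begin{equation}\label{harnack}
\kappa(z')\le\kappa(z)\Bigl(\frac{y'+|z-z'|}y\Bigr)^2.
\end{equation}
\end{lemma}

\begin{proof}
The functions $b'$ and $b'/b$ are bounded and continuous in the closed upper half-plane. On the real line, \eqref{alpha} gives
\[
\re b'=\alpha'\ge0,\qquad -\im(b'/b)=2\pi\rho\,(\alpha'+c\alpha^2)/|b|^2\ge0.
\]
By the maximum principle, $\partial_yB=\re b'$ and $\partial_y\log|b|=-\im(b'/b)$ are nonnegative everywhere. The other claims follow from $B/y=1+2\mu(|r_z|^2)$ and $|e_{z'}|\le(y'+|z-z'|)|r_z|$.
\end{proof}

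The operator to be inverted is
\[
\Xi\varphi(s)=cs\varphi(s)-2c\int[\varphi](s,t)\,d\mu(t)-\varphi'(s).
\]
For $x\in\R$, define $\ell=\ell(x)>0$ by $\ell\,|b(x+i\ell)|=h$. Then $\kappa(x+iv\ell)\le v$ for $0<v\le1$. Put
\[
G(y)=G_x(y)=\int_0^y\exp\Bigl(ic\int_t^yb(x+iv)\,dv\Bigr)dt,\qquad \tG=G-y\one_{\{y\le\ell\}}.
\]
Thus $G'=1+icbG$ and $G(0)=0$. In the next lemma all functions are evaluated at $z=x+iy$.

\begin{lemma}\label{Glemma}
We have $|G|\le\min(y,2h/B)$. With $J=G-ih/b$,
\begin{gather}
\int_\ell^\infty\frac{B|J|}{hy}\,dy\le3,\qquad
\int_0^\infty\bigl(|G|\sqrt\kappa+|\tG|\sqrt{1+\kappa}\,\bigr)\frac{dy}{y^2}\le C,\label{Gint}\\
\Bigl|\im\int_0^\infty\tG\,m'\,dy\Bigr|\le Ch.\label{Gmean}
\end{gather}
\end{lemma}

\begin{proof}
Since $B/y$ is nonincreasing, $\int_t^yB\ge(y-t)B(x+iy)/2$. This gives the first bound, and hence $|G|\le3y/(1+\kappa)$. As $dy/y\le d\kappa/\kappa$, it follows that $\int|G|\sqrt\kappa\,y^{-2}dy\le3\pi$.

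For $y\le\ell$ we have $|G'-1|\le c|b|y\le y/\ell$, so $|\tG|\le y^2/\ell$. For $y\ge\ell$ we have $|b|\ge h/\ell$ and $\partial_yJ=icbJ+ih\,\partial_yb/b^2$. Therefore
\[
\partial_y|J|\le\frac Bh\Bigl(\frac{h^2}{y|b|^2}-|J|\Bigr),\qquad \frac{h^2}{y|b|^2}\le\ell,\qquad |J(\ell)|\le2\ell.
\]
It follows that $|J|\le2\ell$ and $|G|\le3\ell$ for $y\ge\ell$. This proves the second bound in \eqref{Gint}. Dividing the differential inequality by $y$ and integrating by parts gives the first:
\[
\int_\ell^\infty\frac{B|J|}{hy}\,dy\le\int_\ell^\infty\frac h{y^2|b|}\,dy+\frac{|J(\ell)|}\ell\le3.
\]

In \eqref{Gmean}, the range $y\le\ell$ contributes at most $h$, because $|\tG m'|\le B\le h/\ell$ there. The term $J$ contributes at most $3h$. It remains to bound $\im\int_\ell^\infty im'/b\,dy$. For $y\ge1$ use $|m'/b|\le y^{-3}$. For $\ell\le y\le1$ write $2im'/b=\partial_y\log b-i/b$. The imaginary part of the first term integrates to at most $\pi$ in modulus. For the second, \eqref{riccati} gives
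\begin{equation}\label{bsquare}
b^2=z^2-4-4hm'.
\end{equation}
Hence $2y\le|z^2-4|\le|b|^2+2h|b|/y\le3|b|^2$ for $y\ge\ell$, and $\int_\ell^1dy/|b|\le C$.
\end{proof}

The part $y\one_{\{y\le\ell\}}$ of $G$ leads to the functions
\[
T_{x,\eta}(t)=\frac1\pi\im\int_0^\eta y\,r_{x+iy}(t)\,dy=\frac1\pi\Bigl(\eta-(t-x)\arctan\frac\eta{t-x}\Bigr).
\]
Write $T=T_{x,\eta}$, $e=e_{x+i\eta}$ and $\vartheta=\arctan(\eta/(t-x))$. Then $\pi T'=\sin\vartheta\cos\vartheta-\vartheta$ and $|\sin\vartheta|=|e(t)|$. Consequently $V(T')=2$ and
\begin{equation}\label{Tbounds}
|T'|\le C|e|^3,\qquad |[T](s,t)|\le C|e(s)|\,|e(t)|\,\bigl(|e(s)|+|e(t)|\bigr).
\end{equation}
For the second bound we may take $x=0$, $\eta=1$ and, since $T$ is even, $0\le s<t$. It then follows from the first and from $\int_s^t|e|^2\le\frac\pi2(t-s)|e(s)||e(t)|$.

For a complex function $g$ of bounded variation and $0\le v\le1$, define
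\[
\chi_x=\frac1\pi\im\int_0^\infty G_x(y)\,r_{x+iy}\,dy,\qquad
\varphi=\int\chi_x\,dg(x),\qquad
\varphi_v=\varphi-\int T_{x,v\ell(x)}\,dg(x).
\]
Thus $\varphi_0=\varphi$, and
\begin{equation}\label{phi1}
[\varphi_1](s,t)=-\frac1\pi\iint\im\bigl(\tG_x(y)\,y^{-2}e_z(s)e_z(t)\bigr)\,dy\,dg(x).
\end{equation}
For complex $g$ put $\sigma^2(g)=\sigma^2(\re g)+\sigma^2(\im g)$. Choosing the zero function in \eqref{sigma} shows that
\begin{equation}\label{poisson}
\sigma^2(g)\le n\mu(|g|^2).
\end{equation}

\begin{lemma}\label{field}
Let $\tau=V(g)$.

\textup{(i)} We have $\sup|\varphi_v'|+V(\varphi_v')\le C\tau$ for $0\le v\le1$. The map
\[
\Psi:\R\to\mathbb C\oplus L^2(\mu),\qquad \Psi(s)=\sqrt c\,\bigl(\varphi(s),[\varphi](s,\cdot)\bigr),
\]
has supremum and total variation at most $C\tau$.

\textup{(ii)} The function $\Xi\varphi-g$ is constant.

\textup{(iii)} We have
\[
\sigma^2(g)=\theta n\bigl\{c\mu(|\varphi|^2)+c\mu^{\otimes2}(|[\varphi]|^2)+\mu(|\varphi'|^2)\bigr\}.
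\]
If $g$ is real, then also $\cK(g)=c\int\rho\varphi\,dg$.
\end{lemma}

\begin{proof}
(i) The first claim follows from \eqref{phi1} on the diagonal, \eqref{Gint}, $V(e_z^2)=4$ and $V(T')=2$. For $r_z$ in place of $\varphi$, the map $\Psi$ is $r_z(s)\sqrt c\,(1,-r_z)$. The vector $\sqrt c\,(1,-r_z)$ has norm at most $\sqrt\kappa/y$, while $\sup|r_z|=1/y$ and $V(r_z)=\pi/y$. Now integrate and use \eqref{Gint}.

(ii) Directly, $\Xi r_z=c+cb\,r_z-i\partial_yr_z$. For $s\ne x$, integrate by parts and use $iG'+cbG=i$ to get
\[
\int_0^YG\,\Xi r_z(s)\,dy=c\int_0^YG\,dy+i\int_0^Yr_z(s)\,dy-iG(Y)r_{x+iY}(s).
\]
The left side converges absolutely as $Y\to\infty$, because $G$ and $\Xi r_z(s)$ are both $O(1/y)$. Since $\int_0^\infty\re r_z(s)\,dy=\frac\pi2\operatorname{sgn}(s-x)$, the function $\Xi\chi_x-\one_{[x,\infty)}$ is constant. Integrate against $dg(x)$.

(iii) We may assume that $g$ is real. Put $j=c\rho\varphi\in H^1(\R)$. By \eqref{alpha},
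\[
\Xi\varphi=-hj'/\rho+2\pi\cH j.
\]
So $g-g_0=-hj'/\rho$, where $g_0$ is $2\pi\cH j$ plus a constant. Recall that $2\pi\cD(k)=\int k\,(\cH k)'$ and $\cH^2=-1$. The first variation at $g_0$, in a direction $k$, of the convex functional defining $\cK(g)$ is therefore $2\int j'k-2\int j'k=0$. Hence $g_0$ is a minimizer, and
\[
\cK(g)=h\int\frac{j'^2}\rho+\iint[j]^2=-\int gj'=\int j\,dg.
\]
Finally,
\begin{align*}
\int\frac{((\rho\varphi)')^2}\rho&=\mu(\varphi'^2)+c\mu(\alpha'\varphi^2),\\
\iint[\rho\varphi]^2&=\mu^{\otimes2}([\varphi]^2)+\mu\bigl((1-\alpha')\varphi^2\bigr).
\end{align*}
The first identity is an integration by parts. The second follows from $[\rho\varphi]^2=\rho(s)\rho(t)[\varphi]^2+[\rho\varphi^2][\rho]$ and $2\pi(\cH\rho)'=1-\alpha'$. The terms in $\alpha'$ cancel in $\cK(g)$, and $2c/\beta=\theta n$.
\end{proof}

We now change variables. Fix an absolute constant $\tau_0\in(0,1]$ such that $V(g)\le\tau_0$ implies $\sup|\varphi_v'|\le1/4$ for all $v$. Let
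\[
F(\zeta)=-\theta^{-1}\log(1-\theta\zeta),\qquad F_2(\zeta)=F(\zeta)-\zeta.
\]
For $V(g)\le\tau_0$, define
\begin{align*}
\Phi(g)(s)&=\frac{c\theta}2\varphi(s)^2+2c\int F_2\bigl([\varphi](s,t)\bigr)\,d\mu(t)+F_2(\varphi'(s)),\\
\Lambda(g)&=n\Bigl\{\frac{c\theta}2\mu(\varphi^2)+c\mu^{\otimes2}\bigl(F_2([\varphi])\bigr)+\mu\bigl(F_2(\varphi')\bigr)\Bigr\},\\
R(g)&=\frac1D\nu_2\bigl(F([\varphi])\bigr)-\frac\epsilon D\sum_iF(\varphi'(x_i)).
\end{align*}
Only $R(g)$ is random.

\begin{lemma}\label{identity}
If $V(g)\le\tau_0$, then $\E\exp\{\nu(g-\Phi(g))-R(g)\}=e^{\Lambda(g)}$.
\end{lemma}

\begin{proof}
First let $\varphi$ be any real bounded function with Lipschitz constant less than $1$. The substitution $x_i\mapsto x_i-\theta\varphi(x_i)$ in the partition function gives $\E e^{\mathcal A}=1$, where
\[
\mathcal A=c\sum_i\Bigl(x_i\varphi(x_i)-\frac\theta2\varphi(x_i)^2\Bigr)-\frac1D\sum_{i,j}F\bigl([\varphi](x_i,x_j)\bigr)-\Bigl(1-\frac\epsilon D\Bigr)\sum_iF(\varphi'(x_i)).
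\]
The double sum includes the diagonal. The identity extends to our complex $\varphi$ by analytic continuation in $\zeta$ along $\re\varphi+\zeta\im\varphi$, $|\zeta|<2$.

Now substitute $\sum_i\delta_{x_i}=n\mu+\nu$ everywhere except in the term containing $\epsilon$. The deterministic terms that are linear in $\varphi$ add up to $n\mu(c\alpha\varphi-\varphi')$, which vanishes by \eqref{alpha}. What remains is $\mathcal A=\nu(\Xi\varphi-\Phi(g))-\Lambda(g)-R(g)$. Apply Lemma \ref{field}(ii) and $\nu(1)=0$.
\end{proof}

\section{Proofs of main results}

\noindent{\bf Proof of Theorem \ref{main}.}
The main task is to bound $R(g)$, which we do in four lemmas. Write $\|\cdot\|_p$ for the $L^p(\PP)$ norm of a random variable. Fix an integer $p\ge1$ and put
\[
q=\min(1,p/D),\qquad w(z)=(\kappa(z)+q)^{1/4}.
\]
Let $m_n(z)=\frac1n\sum_ir_z(x_i)$, $u=m_n-m$, and $U(z)=|\nu(e_z)|=ny|u(z)|$.

\begin{lemma}\label{local}
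For every $z$ in the upper half-plane, $\|U(z)\|_{2p}\le C\sqrt{pD}\,w(z)$.
\end{lemma}

\begin{proof}
Integration by parts along the vector field $(r_z(x_i))_i$ gives the loop equation
\[
\E\Bigl[\Bigl(m_n^2+zm_n+1+\Bigl(h-\frac\epsilon n\Bigr)m_n'\Bigr)Y\Bigr]=\frac2{n^2\beta}\,\E\sum_ir_z(x_i)\,\partial_iY
\]
for smooth bounded $Y$ with bounded gradient. By \eqref{riccati}, the factor multiplying $Y$ is $(m_n+m+z)u+hu'-\epsilon m_n'/n$.

Let $k=2p$ and $Y=\bar u|u|^{k-2}$. Then $\im(u'Y)=-\frac1k\partial_y|u|^k$. Also $|m_n'|\le\im m_n/y$ and
\[
\Bigl|\sum_ir_z(x_i)\partial_iY\Bigr|\le k|u|^{k-2}\,\frac{\im m_n}{y^2}.
\]
Put $S=ny\im m_n$ and $M=ny(\im m+y)$, so that $S\le M+U$ and $M\le D\kappa$. Take imaginary parts in the loop equation and multiply by $(ny)^{k+1}$. This gives
\[
\E\bigl[(S+M+D)U^k\bigr]-\frac Dk\,y\,\partial_y\E U^k\le\E\bigl[S(2U^{k-1}+kDU^{k-2})\bigr].
\]

Fix $x$. The ratio $\E U^k/w^k$ tends to $0$ as $y\to0$ and as $y\to\infty$, because $U\le2n$ and $U\to0$ almost surely as $y\to0$. It suffices to prove the lemma at a height where this ratio is maximal. There $y\,\partial_y\E U^k\le\frac k2\E U^k$, since $y\,\partial_y\log w\le\frac12$ by Lemma \ref{mono}. Use $2U^{k-1}\le\frac12U^k+2U^{k-2}$ and set $A^2=4kD$. We obtain
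\[
(2M+D)\,\E U^k\le\E\bigl[S(A^2-U^2)U^{k-2}\bigr]\le A^2\,\E\bigl[(M+U)U^{k-2}\one_{\{U\le A\}}\bigr].
\]
Let $a=\|U\|_k$. Bounding $U$ by $A$ on the right gives $a^k\le(1+A/D)A^k$, so $a\le2A$. H\"older's inequality gives instead $a^2\le A^2(\kappa+a/D)$, so $a\le A(\sqrt\kappa+A/D)$. Together these show that $a\le C\sqrt{pD}\min(1,\sqrt{\kappa+p/D})$, which is at most $C\sqrt{pD}\,w$.
\end{proof}

Put $P(z)=D\kappa(z)+U(z)$. Then
\begin{equation}\label{Pdet}
\sum_i|e_z(x_i)|^2+n\mu(|e_z|^2)\le P(z).
\end{equation}
We have $Dq\le\sqrt{pDq}$ and $\sqrt{pD/q}=\max(D,\sqrt{pD})\le pD$. So Lemma \ref{local} gives
\begin{equation}\label{Pmom}
\begin{aligned}
\|P(z)\|_{2p}&\le C\sqrt{pD}\,q^{1/4}&&\text{if }\kappa(z)\le q,\\
\|P(z)\|_{2p}&\le C\sqrt{pD}\,q^{-1/2}(1+\kappa(z))&&\text{for all }z.
\end{aligned}
\end{equation}
For $t\ne x$ one computes $\int_0^\eta|\re r_{x+iy}(t)-\re r_{x+i\eta}(t)|\,dy=\pi|T'_{x,\eta}(t)|$. By \eqref{Tbounds} and \eqref{Pdet}, almost surely
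\begin{equation}\label{small}
\int_0^\eta n|\re u(x+iy)|\,dy\le CP(x+i\eta).
\end{equation}

\begin{lemma}\label{cut}
For all $z$ in the upper half-plane and $a\in\R$,
\[
\|\nu(e_z\one_{(a,\infty)})\|_{2p}\le C\sqrt{pD}\,w(z).
\]
\end{lemma}

\begin{proof}
We first show that, for $L>0$,
\begin{equation}\label{interval}
\|\nu((a,a+L])\|_{2p}\le C\sqrt{pD}\,w(a+iL).
\end{equation}
Almost surely,
\[
\frac\pi n\nu((a,a+L])=\int_0^L\re\bigl(u(a+iy)-u(a+L+iy)\bigr)\,dy+\int_a^{a+L}\im u(t+iL)\,dt.
\]
By \eqref{harnack}, $w$ varies by a bounded factor on the horizontal segment, so Lemma \ref{local} bounds the last integral. On each vertical segment, let $\eta\le L$ be the largest height at which $\kappa\le q$. Below $\eta$, use \eqref{small} and \eqref{Pmom}. Above $\eta$, use Lemma \ref{local} and the fact that $\int_\eta^L\kappa^{1/4}\,dy/y$ is at most four times the value of $\kappa^{1/4}$ at height $L$. This proves \eqref{interval}.

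Suppose now that $a\ge x$. Then
\[
e_z\one_{(a,\infty)}=\int_a^\infty\one_{(a,t]}\,\frac{y\,dt}{(t-z)^2}.
\]
For $t>a$, \eqref{harnack} gives $w(a+i(t-a))\le Cw(z)(|t-z|/y)^{1/2}$. Since $\int_\R y^{1/2}|t-z|^{-3/2}dt\le C$, the claim follows from \eqref{interval}. If $a<x$, argue symmetrically for $e_z\one_{(-\infty,a]}$ and subtract from $e_z$.
\end{proof}

Set $e_{\bar z}=\overline{e_z}$ and $w(\bar z)=w(z)$. The last two lemmas then hold for all non-real $z$.

\begin{lemma}\label{bilinear}
Let $\psi=\int e_{z'}\otimes e_{z'}\,\omega(dz')$, where $\omega$ is a complex measure on $\mathbb C\setminus\R$ of total variation at most $L$, with $L\ge1$. Assume that $|\psi|\le1/4$. Let $\Theta(\zeta)$ be either $F'(\zeta)$ or $F(\zeta)/\zeta$. Then, for all non-real $z$,
\[
\bigl\|\nu_2\bigl((e_z\otimes e_z)\,\Theta(\psi)\bigr)\bigr\|_p\le CL^2\,pD\,w(z)^2.
\]
\end{lemma}

\begin{proof}
By uniform approximation we may assume that $\omega$ has compact support and $|\psi|\le1/2$. The quantities $\|e_{z'}'\|_{L^1(\R)}$ and $\|e_{z'}'\|_{L^2(\R)}\|e_{z'}\|_{L^2(\R)}$ do not depend on $z'$. Hence $\partial_1\partial_2\psi$ has norm at most $CL$ in $L^1(\R^2)$, and $\partial_1\psi$, $\partial_2\psi$ have norm at most $CL$ in $L^2(\R^2)$. It follows that
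\[
k=\partial_1\partial_2\Theta(\psi)=\Theta'(\psi)\,\partial_1\partial_2\psi+\Theta''(\psi)\,\partial_1\psi\,\partial_2\psi
\]
has $L^1$ norm at most $CL^2$. Since $\psi$ vanishes as either variable tends to $-\infty$,
\[
\Theta(\psi)=1+\iint\one_{(a,\infty)}\otimes\one_{(a',\infty)}\,k(a,a')\,da\,da'.
\]
Now apply the Cauchy--Schwarz inequality and Lemmas \ref{local} and \ref{cut}.
\end{proof}

\begin{lemma}\label{remainder}
If $\tau=V(g)\le\tau_0$, then $\|R(g)\|_p\le Cp\tau$.
\end{lemma}

\begin{proof}
Let $\Pi(dz)=|\tG_x(y)|\,y^{-2}\,dy\,|dg|(x)$. By \eqref{Gint},
\begin{equation}\label{Pi}
\int\sqrt{1+\kappa}\,d\Pi\le C\tau.
\end{equation}
Put $\psi_v=[\varphi_v]$. The kernel $\psi_1$ is given by \eqref{phi1}, and
\begin{equation}\label{flow}
v\,\partial_v\psi_v=\frac1\pi\int\im\bigl(e_{x+iv\ell(x)}\otimes e_{x+iv\ell(x)}\bigr)\,dg(x).
\end{equation}
So for $v>0$, Lemma \ref{bilinear} applies to $\psi_v$ with $L=C\log(e/v)$. We split
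\[
F(\psi_0)=F(\psi_1)-\int_q^1F'(\psi_v)\,\partial_v\psi_v\,dv+\bigl(F(\psi_0)-F(\psi_q)\bigr).
\]

For the first term, write $F(\psi_1)=\psi_1\cdot(F(\psi_1)/\psi_1)$ and expand the first factor by \eqref{phi1}. Lemma \ref{bilinear} and \eqref{Pi} give $\|\nu_2(F(\psi_1))\|_p\le CpD\tau$.

For the second term use \eqref{flow}, where $w^2\le\sqrt{2v}$ because $v\ge q$. Its $\nu_2$-integral has $L^p$ norm at most
\[
CpD\tau\int_q^1\log^2(e/v)\,\frac{dv}{\sqrt v}\le CpD\tau.
\]

The third term equals $(\psi_0-\psi_q)(1+O(|\psi_0|+|\psi_q|))$, and $\psi_0-\psi_q=\int[T_{x,q\ell(x)}]\,dg(x)$. Fix $x$ and put $\eta=q\ell(x)$, $z'=x+i\eta$ and $T=T_{x,\eta}$. Then $\kappa(z')\le q$. For $y\le\eta$ we have $|e_{x+iy}|\le|e_{z'}|$, so $ny|\im u(x+iy)|\le P(z')$ by \eqref{Pdet}. With \eqref{small}, this gives
\[
|\nu_2([T])|=\frac{2n^2}\pi\Bigl|\int_0^\eta y\,\im u\,\re u\,dy\Bigr|\le CP(z')^2.
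\]
The $L^p$ norm of the right side is at most $CpD$ by \eqref{Pmom}.

For the error factor, \eqref{phi1} and \eqref{Tbounds} give
\[
|\psi_0|+|\psi_q|\le C\int|e_z|\otimes|e_z|\,\Pi'(dz).
\]
Here $\Pi'$ is $\Pi$ plus the images of $|dg|$ under $x\mapsto x+i\ell(x)$ and $x\mapsto x+iq\ell(x)$, and it still satisfies \eqref{Pi}. By \eqref{Tbounds}, \eqref{Pdet} and the Cauchy--Schwarz inequality,
\[
\iint|[T](s,t)|\,|e_z(s)|\,|e_z(t)|\,d|\nu|(s)\,d|\nu|(t)\le CP(z')^{3/2}P(z)^{1/2}.
\]
By H\"older's inequality and \eqref{Pmom}, the right side has $L^p$ norm at most $CpD\,q^{1/8}\sqrt{1+\kappa(z)}$. Integrate against $\Pi'(dz)$ and $|dg|(x)$. Altogether we have proved that $\|\nu_2(F([\varphi]))\|_p\le CpD\tau$.

It remains to show that $\|\sum_iF(\varphi'(x_i))\|_p\le CpD\tau$. We have
\[
|F(\varphi')-\varphi_1'|\le C|\varphi'-\varphi_1'|+|\varphi_1'|^2.
\]
By \eqref{Tbounds}, \eqref{phi1}, \eqref{Pdet} and Minkowski's inequality,
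\[
\sum_i|\varphi'-\varphi_1'|(x_i)\le C\int P(x+i\ell(x))\,|dg|(x),\qquad
\sum_i|\varphi_1'(x_i)|^2\le\Bigl(\int\sqrt P\,d\Pi\Bigr)^2.
\]
Both right sides have $L^p$ norm at most $CpD\tau$, by \eqref{Pmom} and \eqref{Pi}. Finally,
\[
\sum_i\varphi_1'(x_i)=n\mu(\varphi_1')+\nu(\varphi_1').
\]
The first term is at most $CD\tau$ in modulus, by \eqref{phi1} and \eqref{Gmean}. For the second, apply Cauchy's formula to $\nu(e_z^2)=ny^2u'(z)$ on the circle of radius $y/2$ about $z$. Lemma \ref{local} and \eqref{harnack} give $\|\nu(e_z^2)\|_p\le C\sqrt{pD}\,w(z)$. Hence $\|\nu(\varphi_1')\|_p\le C\sqrt{pD}\,\tau$.
\end{proof}

We next solve the equation $g-\Phi(g)=\zeta f$. For $|\zeta|,|\zeta'|\le1/2$ we have
\begin{gather*}
|F_2(\zeta)|\le\theta|\zeta|^2,\qquad |F_2(\zeta)-\theta\zeta^2/2|\le\theta|\zeta|^3,\\
|F_2(\zeta)-F_2(\zeta')|\le2\max(|\zeta|,|\zeta'|)\,|\zeta-\zeta'|.
\end{gather*}
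Let $\tau=V(g)\le\tau_0$. By Lemma \ref{field}(i) and the Cauchy--Schwarz inequality,
\[
|\Phi(g)(s)-\Phi(g)(s')|\le C\tau\bigl(\|\Psi(s)-\Psi(s')\|+|\varphi'(s)-\varphi'(s')|\bigr).
\]
Thus $V(\Phi(g))\le C\tau^2$, and similarly $\sup|\Phi(g)|\le C\tau^2$. Lemma \ref{field}(iii) gives $n\mu(|\Phi(g)|)\le C\sigma^2(g)$. Using \eqref{poisson} for the first inequality below, and Lemma \ref{field} for the second, we get
\begin{equation}\label{relative}
\sigma(\Phi(g))\le C\tau\sigma(g),\qquad \bigl|\Lambda(g)-\tfrac12\langle g,g\rangle\bigr|\le C\tau\sigma^2(g).
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the complex bilinear form that extends $\sigma^2$ from real functions.

Consider the Banach space of complex right-continuous functions of bounded variation, modulo constants, with norm $V$. The map $\Phi$ is holomorphic on the open ball of radius $\tau_0$, because it is bounded there and each increment $\Phi(g)(s)-\Phi(g)(s')$ is holomorphic. By Cauchy's estimate, it is $C\tau$-Lipschitz on the ball of radius $\tau\le\tau_0/2$. So there is an absolute $\zeta_0>0$ such that, for complex $|\zeta|<\zeta_0$, the iteration $g\mapsto\zeta f+\Phi(g)$ started at $0$ converges to a fixed point $g_\zeta$ with $V(g_\zeta)\le2|\zeta|$. The fixed point is holomorphic in $\zeta$ and real for real $\zeta$. After decreasing $\zeta_0$, \eqref{relative} gives $\sigma(g_\zeta-\zeta f)\le C|\zeta|^2\sigma$.

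Put $R_\zeta=R(g_\zeta)$ and $\Lambda_\zeta=\Lambda(g_\zeta)$. Lemma \ref{identity} and \eqref{relative} yield
\begin{equation}\label{key}
\E e^{\zeta X-R_\zeta}=e^{\Lambda_\zeta},\qquad \Bigl|\Lambda_\zeta-\frac{\zeta^2\sigma^2}2\Bigr|\le C|\zeta|^3\sigma^2\qquad(|\zeta|<\zeta_0).
\end{equation}
For each configuration, $R_\zeta$ is holomorphic in $\zeta$ and $R_0=0$. Let
\[
W=\sup_{|\zeta|\le\zeta_0/4}|R_\zeta/\zeta|.
\]
Cauchy's formula on $|\zeta|=\zeta_0/2$ and Lemma \ref{remainder} give $\|W\|_p\le Cp$ for every integer $p\ge1$. Hence $\E e^{W/A_0}\le2$ for an absolute constant $A_0$. The three claims now follow from \eqref{key}.

\emph{The variance.} Write $R_\zeta=\zeta R^{(1)}+\zeta^2R^{(2)}+\cdots$, so that $|R^{(1)}|+|R^{(2)}|\le CW$. Since $X$ is bounded and $W$ has an exponential moment, we may differentiate \eqref{key} twice at $0$. This gives
\[
\E(X-R^{(1)})=0,\qquad \E(X-R^{(1)})^2=\sigma^2+2\E R^{(2)}.
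\]
The second bound in \eqref{W1} follows.

\emph{The Laplace transform.} For small real $\zeta$ let $r=(1-A_0|\zeta|)^{-1}$. Two applications of H\"older's inequality give
\[
\E e^{\zeta X}\le e^{\Lambda_{r\zeta}/r}\,2^{A_0|\zeta|},\qquad
e^{\Lambda_{\zeta/r}}\le\bigl(\E e^{\zeta X}\bigr)^{1/r}\,2^{A_0|\zeta|}.
\]
Since $r=1+O(|\zeta|)$, these imply \eqref{laplace}.

\emph{The Wasserstein distance.} It suffices to consider a compactly supported $1$-Lipschitz function $\psi$. Fix a Schwartz function $k_0$ of integral $1$ whose Fourier transform is supported in $[-\zeta_1,\zeta_1]$, where $\zeta_1$ is a small absolute constant. Then $\sup|\psi-\psi*k_0|\le C$. By \eqref{key},
\[
\E e^{i\xi X}-e^{-\xi^2\sigma^2/2}=\E\bigl[e^{i\xi X}(1-e^{-R_{i\xi}})\bigr]+\bigl(e^{\Lambda_{i\xi}}-e^{-\xi^2\sigma^2/2}\bigr).
\]
Fourier inversion therefore gives
\[
\E(\psi*k_0)(X)-\E(\psi*k_0)(\sigma Z)=\E(\psi'*k_1)(X)+(\psi'*k_2)(0),
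\]
where
\[
\hat k_1(\xi)=\hat k_0(\xi)\,\frac{1-e^{-R_{i\xi}}}{i\xi},\qquad
\hat k_2(\xi)=\hat k_0(\xi)\,\frac{e^{\Lambda_{i\xi}}-e^{-\xi^2\sigma^2/2}}{i\xi}.
\]
As $|\psi'|\le1$, it remains to bound the $L^1(\R)$ norms of $k_1$ and $k_2$. We use the standard inequality $\|k\|_{L^1}^2\le C\|\hat k\|_{L^2}\|\hat k'\|_{L^2}$.

Cauchy's estimate on the circle of radius $2\zeta_1$ gives $|\hat k_1|+|\hat k_1'|\le Ce^{2\zeta_1W}$. Hence $\E\|k_1\|_{L^1}\le C$ once $2\zeta_1\le1/A_0$. For small $\zeta_1$, \eqref{key} and Cauchy's estimate give
\[
|\hat k_2|\le C\xi^2\sigma^2e^{-\xi^2\sigma^2/4},\qquad
|\hat k_2'|\le C|\xi|\sigma^2(1+\xi^2\sigma^2)e^{-\xi^2\sigma^2/4}.
\]
If $\sigma=0$ then $k_2=0$. Otherwise these functions have $L^2$ norms at most $C\sigma^{-1/2}$ and $C\sigma^{1/2}$, so $\|k_2\|_{L^1}\le C$. This completes the proof of Theorem \ref{main}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{variance}.}
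(i) Let $a_0=\min(\mu(I),1-\mu(I))$. We must show that $\cK(\one_I)$ is comparable to $\log(1+ca_0)$.

The function $\sqrt\cK$ is a seminorm that vanishes on constants. Either $I$ or its complement is a union of at most three intervals, each of mass at most $a_0$ and each on one side of $0$. For the upper bound it is therefore enough to prove $\cK(\one_I)\le C\log(1+l)$ when $I=(a,a')\subset[0,\infty)$ and $l=c\mu(I)$.

If $l\le4$, take $g=0$ in \eqref{sigma}. Otherwise choose $a<a_1<a_2<a_3<a'$ so that $(a,a_1)$, $(a_2,a_3)$ and $(a_3,a')$ each have mass $h$. Let $g$ be $1$ on $[a_1,a_2]$, zero outside $(a,a_3)$, and linear on the two remaining pieces. Then $c\mu((\one_I-g)^2)\le3$. Since $\rho$ decreases on $[0,\infty)$, we have $|g'|\le1/d$ with $d=h/\rho(a)$. Log-concavity gives $h/\rho(a_3)\le\mu(I)/\rho(a)$, so $a_3-a\le\mu(I)/\rho(a_3)\le l^2d$. Hence
\[
\int(g(t+r)-g(t))^2\,dt\le2\min(r^2/d,\,|r|,\,l^2d).
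\]
Integrating against $r^{-2}dr$ gives $\cD(g)\le C\log l$.

For the lower bound, let $d(s,t)$ be the $\mu$-mass between $s$ and $t$. Log-concavity gives $d(s,t)\ge|s-t|\sqrt{\rho(s)\rho(t)}$. Put $h_1=\min(1,h)$ and $k=\min(1,c)(d+h_1)^{-2}$. Then $k\,\rho(s)\rho(t)\le|s-t|^{-2}$ and $\int k(s,t)\,d\mu(t)\le2c$. For $f=\one_I$ and any $g$, it follows that
\[
\iint(f(s)-f(t))^2k\,d\mu\,d\mu\le12c\mu((f-g)^2)+12\pi^2\cD(g).
\]
At some endpoint of $I$, the two adjacent intervals on which $f$ is constant have masses at least $a_0/2$ and $1/4$. So the left side is at least
\[
\min(1,c)\int_0^{a_0/2}\!\!\int_0^{1/4}\frac{dt\,ds}{(s+t+h_1)^2}\ge\frac{\min(1,c)}6\log\Bigl(1+\frac{a_0}{2h_1}\Bigr)\ge\frac1C\log(1+ca_0).
\]

(ii) In this part constants may depend on $\delta$. The claim is trivial for bounded $c\ge1$, since $\cK(f)\le cV(f)^2$. Let $c$ be large. By Lemma \ref{field}(iii),
\[
\cK(f)=\iint c\,\rho(x')\chi_x(x')\,df(x)\,df(x').
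\]
For $|x|\le2-\delta$, Lemma \ref{mono} and \eqref{rhoexp} give $B\ge2\pi\rho(x)\ge1/C$. Thus $\ell\le\eta$, where $\eta=Ch<1$. In the integral defining $c\chi_x(x')$, the ranges $y<\eta$ and $y>1$ contribute $O(1)$, because $|G|\le\min(y,2h/y)$. On $[\eta,1]$ we may replace $cG$ by $i/b$, with error $O(1)$ by \eqref{Gint}. Since $|m'|\le\pi\rho(0)/y$, equation \eqref{bsquare} gives
\[
\frac ib=\frac1{2\pi\rho_{sc}(x)}+O\Bigl(y+\frac hy\Bigr).
\]
Therefore, for $x,x'\in[-2+\delta,2-\delta]$,
\[
c\chi_x(x')=\frac1{2\pi^2\rho_{sc}(x)}\int_\eta^1\frac{y\,dy}{(x-x')^2+y^2}+O(1)
=-\frac{\log(|x-x'|+h)}{2\pi^2\rho_{sc}(x)}+O(1).
\]
As $\rho(x')/\rho_{sc}(x)=1+O(|x-x'|+h)$, part (ii) follows.

(iii) It suffices to treat sequences along which $l=c\mu(I)$ has a limit $l_0\in[0,\infty]$. If $l_0=\infty$, part (ii) gives $\cK(\one_I)=\pi^{-2}\log(1+c|I|)+O_\delta(1)\sim\Upsilon(l)$.

Suppose $l_0<\infty$, and let $a$ be the left endpoint of $I$. Change variables by $t=a+ht'/\rho(a)$, which leaves $\cD$ invariant. The measure $c\mu$ becomes $\varrho\,dt'$, where $\varrho$ is bounded and tends to $1$ locally uniformly. The function $\one_I$ becomes $f=\one_{[0,l']}$ with $l'\sim l$. For compactly supported Lipschitz $j$, completing squares gives
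\[
\int(f-g)^2\varrho+\cD(g)\ge-2\int fj'-\int\frac{j'^2}\varrho-\iint[j]^2.
\]
When $\varrho=1$, Plancherel's theorem shows that the infimum of the left side and the supremum of the right side both equal
\[
\frac1{2\pi}\int|\hat f(\xi)|^2\frac{|\xi|}{|\xi|+2\pi}\,d\xi=\Upsilon(l').
\]
If $l_0>0$, fix nearly optimal $g$ and $j$ for the limiting problem and pass to the limit. If $l_0=0$, take $g=0$, and let $j$ be piecewise linear and supported on $[-1,l']$, with its only interior corner at $0$ and $j(0)=l'$. Then $\iint[j]^2\le2\pi\|j\|_{L^2}\|j'\|_{L^2}=O(l^{3/2})$, and both bounds are $l(1+o(1))$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.}
Apply \eqref{laplace} to $\pm\one_I/2$. For a large absolute $C$ and $0\le\zeta<1/C$, it gives
\[
\log\E e^{\pm\zeta(N(I)-n\mu(I))}\le1+\frac{\zeta^2\sigma^2(I)}{2(1-C\zeta)}.
\]
Markov's inequality with $\zeta=k/(\sigma^2(I)+Ck)$ proves the tail bound. The second claim follows because $\sigma^2(I)\le n\mu(I)$ by \eqref{poisson}. For the last claim take $I_n=(x,x+t_n/n)$ and use \eqref{rhoexp}. \qed

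\medskip
\noindent{\bf Proof of Corollary \ref{cor2}.}
(i) Suppose $\sigma_n\to\infty$. The upper bound on $d_W$ is \eqref{W1}, and the lower bound holds because $N(I_n)$ is an integer. By \eqref{laplace}, $r_n^{-2}\log\E e^{\xi r_nY_n}\to\xi^2/2$ for every real $\xi$, so the G\"artner--Ellis theorem gives the tail asymptotics. If instead $\sigma_n$ is bounded along a subsequence, then so is $\E|N(I_n)-n\mu(I_n)|$. The law of $N(I_n)$ then has an atom of mass bounded away from zero, which excludes a normal limit.

(ii) By Theorem \ref{variance}(i), the index has $\sigma_n^2\asymp\beta_n^{-1}\log(1+c/4)$. For $\beta_n\le2$ this is at least $\frac12\log(1+n/4)$, by concavity of the logarithm. For $\beta_n\ge2$ it is of order $\log n/\beta_n$.

(iii) The limit follows from part (i) and Theorem \ref{variance}(ii). By symmetry and \eqref{rhoexp},
\[
n\mu((x,\infty))=n\int_x^2\rho_{sc}+\frac D{2\pi}\arcsin\frac x2+O(Dh).
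\]
For $x\ne0$, the two centerings are therefore equivalent exactly when $D^2=o(\log c/\beta_n)$. Under our assumptions this is automatic for $\beta_n\ge2$. For $\beta_n\le2$ it says that $\beta_n\log(n\beta_n)\to\infty$, which is equivalent to $\beta_n\log n\to\infty$. \qed

\medskip
\noindent{\bf Concluding remarks.}
Our results are for the Gaussian potential only. The proof uses the closed equation \eqref{riccati} and the log-concavity of $\rho$, and other potentials would need substitutes for both. When $\sigma(I)$ stays bounded, Theorem \ref{main} gives tightness of the centered count but does not identify its discrete limit laws. Finally, our rate is in Wasserstein distance. We have not proved the corresponding bound $CV(f)/\sigma(f)$ in Kolmogorov distance for general $f$.

\begin{thebibliography}{99}

\bibitem{ABG} R. Allez, J.-P. Bouchaud and A. Guionnet, Invariant beta ensembles and the Gauss--Wigner crossover, \emph{Phys. Rev. Lett.} 109 (2012), 094102.

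\bibitem{AHMP} J. Angst, R. Herry, D. Malicet and G. Poly, Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles, arXiv:2403.17211.

\bibitem{AW} R. Askey and J. Wimp, Associated Laguerre and Hermite polynomials, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 96 (1984), 15--37.

\bibitem{BS} Z. Bao and Z. Su, Local semicircle law and Gaussian fluctuation for Hermite $\beta$ ensemble, arXiv preprint, April 2011.

\bibitem{BLS} F. Bekerman, T. Lebl\'e and S. Serfaty, CLT for fluctuations of $\beta$-ensembles with general potential, arXiv:1706.09663.

\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, \emph{Comm. Math. Phys.} 390 (2022), 1017--1079.

\bibitem{BSZ} P. Bourgade, M. Sodin and O. Zeitouni, The Paley--Wiener excess and a local law for the $\mathrm{Sine}_\beta$ process, arXiv:2611.12602.

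\bibitem{CMNN} R. Chhaibi, P.-L. M\'eliot, J. Najnudel and A. Nikeghbali, Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble, arXiv:2611.02205.

\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles, \emph{J. Math. Phys.} 43 (2002), 5830--5847.

\bibitem{Du} L. Durand, Nicholson-type integrals for products of Gegenbauer functions and related topics, in \emph{Theory and Application of Special Functions}, Academic Press, 1975, 353--374.

\bibitem{DS} T. K. Duy and T. Shirai, The mean spectral measures of random Jacobi matrices related to Gaussian beta ensembles, \emph{Electron. Commun. Probab.} 20 (2015).

\bibitem{DLP} C. Dworaczek Guera, G. Lambert and L. Peilen, Mesoscopic transition for $\beta$-ensembles at intermediary temperature, arXiv:2609.25301.

\bibitem{DM} C. Dworaczek Guera and R. Memin, CLT for real beta-ensembles at high temperature, arXiv:2301.05516.

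\bibitem{FTW} R. Feng, G. Tian and D. Wei, The Berry--Esseen theorem for circular $\beta$-ensemble, \emph{Ann. Appl. Probab.} 33 (2023).

\bibitem{HL} A. Hardy and G. Lambert, CLT for circular beta-ensembles at high temperature, arXiv:1909.01142.

\bibitem{J97} K. Johansson, On random matrices from the compact classical groups, \emph{Ann. of Math.} 145 (1997), 519--545.

\bibitem{J98} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998), 151--204.

\bibitem{LLW} G. Lambert, M. Ledoux and C. Webb, Quantitative normal approximation of linear statistics of $\beta$-ensembles, arXiv:1706.10251.

\bibitem{LP} G. Lambert and E. Paquette, Bulk asymptotics of the Gaussian $\beta$-ensemble characteristic polynomial, arXiv:2508.01458.

\bibitem{NV} J. Najnudel and B. Vir\'ag, Uniform point variance bounds in classical beta ensembles, arXiv:1904.00858.

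\bibitem{NT} F. Nakano and K. D. Trinh, Gaussian beta ensembles at high temperature: eigenvalue fluctuations and bulk statistics, \emph{J. Stat. Phys.} 173 (2018), 295--321.

\bibitem{N} A. Nikeghbali, Independent random variables, individual eigenvalues and spacings in beta ensembles, arXiv:2612.45702.

\bibitem{VV} B. Valk\'o and B. Vir\'ag, Continuum limits of random matrices and the Brownian carousel, \emph{Invent. Math.} 177 (2009), 463--508.

\end{thebibliography}

\end{document}
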